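# Sharp Convergence of Dirichlet Posterior Densities of Moments to Multivariate B-splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Dirichlet process prior with index $\alpha$ is updated by $n$ observations, at least $s+1$ of them distinct. The posterior density of the first $s$ moments is compared with the Bayesian Bootstrap density, a multivariate B-spline. For fixed data and small $\alpha(\mathbb R)$, their total variation distance has exact order $\min\{1,\int\log(e+|y|)\,\alpha(dy)\}$ whenever the moments exist. The same integral bounds the uniform distance between their derivatives, up to order $n-s-2$ if there are no ties.

For samples of small leverage, the distance is that between two shifted univariate normal laws, up to an explicit error whose constants depend on neither $n$ nor $s$.

*Key words and phrases.* Dirichlet priors, Bayesian bootstrap, multivariate B-splines, total variation, leverage.

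*AMS subject classifications.* Primary 62G05; secondary 62E17, 41A15.

## 1 Introduction

The Bayesian Bootstrap (BB) of Rubin (1981) is commonly used in place of a Dirichlet posterior when the index $\alpha$ of the prior has small total mass $a=\alpha(\mathbb R)$. One would like to know how much a posterior probability, or a posterior density, can change under this substitution. The question is studied here for the vector $\mu(P)=(\int y\,dP,\dots,\int y^s\,dP)'$ of moments of the unknown law $P$.

The starting point is Gasparini (1994), who builds on Sethuraman and Tiwari (1982) and on the univariate results of Cifarelli and Regazzini (1990). His Theorem 3 takes $\alpha=aQ$, where $Q$ is a fixed law with $2s$ finite moments, and gives convergence in distribution of the posterior of $\mu(P)$ as $a\to0$. For distinct observations he identifies the limiting density as a multivariate B-spline $M$. He explicitly leaves aside the convergence of the densities and the treatment of ties.

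Later, Choudhuri (1998) proved strong unimodality of the BB density of a general multivariate mean, and Regazzini, Guglielmi and Di Nunno (2002) gave exact expressions for the law of a vector of Dirichlet means. For large samples, Lo (1987) and Ray and van der Vaart (2021) obtain Gaussian approximations, and Rzeszut and Wojciechowski (2025) prove a local limit theorem for univariate B-splines. I know of no earlier rate for the distance between $M$ and the posterior density $f_\alpha$. Write

$$d(\alpha)=\tfrac12\|f_\alpha-M\|_1,\qquad \Lambda(\alpha)=\int\log(e+|y|)\,\alpha(dy).$$

Throughout, the data are assumed to take at least $s+1$ distinct values, and $\Lambda(\alpha)$ is assumed finite. Without the first condition $M$ does not exist, and without the second the moments of $P$ do not exist.

The first result, Theorem 2, is that for fixed data and all sufficiently small $a$,

$$d(\alpha)\asymp\min\{1,\Lambda(\alpha)\}. \tag{1}$$

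Ties are allowed, and the shape of $\alpha$ may vary. As $a\to0$, the condition $\Lambda(\alpha)\to0$ is necessary even for weak convergence. For distinct observations it gives uniform convergence of the densities and their derivatives, to the full order of smoothness of $M$.

The constants in (1) depend on the data. The second result, Theorem 3, removes this dependence for samples of small leverage and identifies the leading term. For instance, let the data come from the arcsine law $F_0$, and let $\alpha=a_nQ$, where $a_n=O(\sqrt n)$ and $Q\ne F_0$ has a bounded density $q$ with respect to $F_0$. If $s\to\infty$ with $s\le n^{1-\epsilon}$, then, in probability,

$$d(\alpha)\sim 2\Phi\Big(\frac{a_n\delta}{2\sqrt n}\Big)-1,\qquad \delta^2=\int(q-1)^2dF_0. \tag{2}$$

The proof does not pass through a normal approximation of the joint law.

Section 2 represents the posterior as a perturbation of the BB. Section 3 bounds the derivatives of the spline. Section 4 treats a fixed sample, and Section 5 lets the sample size and the number of moments vary.

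## 2 Dirichlet posterior processes as perturbations of the Bayesian Bootstrap

Below, $C$ and $c$ are positive universal constants, $C_r$ depends only on $r$, and $K$ depends only on $s$ and the data $y_1,\dots,y_n$. Their values may change from line to line. The derivative in direction $u$ is $D_u$, and $\|\cdot\|$ without subscript is the Euclidean (Hilbert–Schmidt) norm of a matrix or tensor.

Let $\gamma$ be a gamma process with shape measure $\alpha$, so that

$$E\exp\Big(\mathrm i\int f\,d\gamma\Big)=\exp\Big(-\int\log(1-\mathrm if)\,d\alpha\Big).$$

Let $W_1,\dots,W_n$ be independent standard exponential variables, independent of $\gamma$. Put $T=\sum W_i$ and $T_\alpha=T+\gamma(\mathbb R)$.

**Theorem 1 (Ferguson, 1973; Feigin and Tweedie, 1989)** *The posterior law of $P$ is that of $(\sum W_i\delta_{y_i}+\gamma)/T_\alpha$. The integral $\int|y|^sdP$ is a.s. finite if and only if $\Lambda(\alpha)<\infty$.*

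The BB is the case $\alpha=0$. As usual for gamma variables, $T_\alpha$ is Gamma$(n+a)$ and independent of $P$. Computing the characteristic function of $T_\alpha\int f\,dP$ in two ways gives the identity of Cifarelli and Regazzini (1990): for a real polynomial $f$,

$$E\Big(1-\mathrm i\int f\,dP\Big)^{-n-a}=\prod_{j=1}^n(1-\mathrm if(y_j))^{-1}\exp\Big(-\int\log(1-\mathrm if)\,d\alpha\Big). \tag{3}$$

Let $x(y)=(y,\dots,y^s)'$. Let $m$ and $\Sigma$ be the mean and covariance matrix of $x$ under the empirical law. By Vandermonde's determinant, $\Sigma$ is nonsingular. Define

$$z(y)=(n\Sigma)^{-1/2}(x(y)-m),\qquad v(y)=(n^{-1/2},z(y))\in\mathbb R^{s+1},\qquad v_i=v(y_i).$$

Then

$$\sum_i v_iv_i'=I,\qquad h:=\max_i|v_i|^2\ge\frac{s+1}n. \tag{4}$$

The number $h$ is the largest *leverage* in a polynomial regression of degree $s$ on the data. For $s=1$ the same vectors are used by Rzeszut and Wojciechowski (2025).

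Set $G=\sum W_iv_i$ and $Z_\alpha=\int v\,d\gamma$. For $w=(w_0,\bar w)$ with $w_0>0$, let $\pi(w)=\sqrt n\,\bar w/w_0$. The standardized vector $\sqrt n\,\Sigma^{-1/2}(\mu(P)-m)$ equals $\pi(G+Z_\alpha)$ under the posterior, and equals $X:=\pi(G)$ under the BB. Moreover,

$$G=(T/\sqrt n,\;TX/n),\qquad T\text{ is independent of }X,\qquad EXX'=\frac n{n+1}I. \tag{5}$$

Since the $v_i$ span $\mathbb R^{s+1}$, the vector $G$ has a density $g$. Thus $G+Z_\alpha$ has density $g_\alpha=Eg(\cdot-Z_\alpha)$. It follows that $M$ and $f_\alpha$ exist and that $d(\alpha)\le\frac12\|g_\alpha-g\|_1$.

The effect of adding $Z_\alpha$ is controlled by its Lévy generator

$$L_\alpha k=\int\!\!\int_0^\infty\{k(\cdot-tv(y))-k\}\,\frac{e^{-t}}t\,dt\,\alpha(dy).$$

Frullani's integral and the inequality $\min(1,u)\le2(1-e^{-u})$ give

$$\int_0^\infty(1-e^{-\rho t})\frac{e^{-t}}t\,dt=\log(1+\rho),\qquad \int_0^\infty\min(1,\rho t)\frac{e^{-t}}t\,dt\le2\log(1+\rho). \tag{6}$$

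**Lemma 1** *Let $k\in L^1(\mathbb R^{s+1})$ satisfy $\|k(\cdot-w)-k\|_1=O(|w|)$. Let $u$ be a vector, possibly zero, with $D_uk\in L^1$. Then, for $p=1$ and $p=\infty$,*

$$\|Ek(\cdot-Z_\alpha)-k(\cdot-u)\|_p\le\|L_\alpha k+D_uk\|_p .$$

**Proof.** By (6), the integral defining $L_\alpha k$ converges absolutely in $L^1$. The Fourier transform of $L_\alpha k+D_uk$ is $\Psi\hat k$, where

$$\Psi(\omega)=-\int\log(1-\mathrm i\omega'v)\,d\alpha-\mathrm i\omega'u .$$

The transform of $Ek(\cdot-Z_\alpha+u)-k$ is $(e^\Psi-1)\hat k=\Psi\hat k\int_0^1e^{\theta\Psi}d\theta$. Now $e^{\theta\Psi}$ is the characteristic function of $Z_{\theta\alpha}-\theta u$. Hence $Ek(\cdot-Z_\alpha+u)-k$ is the convolution of $L_\alpha k+D_uk$ with a probability measure. ∎

## 3 Derivatives of multivariate B-splines

Let $\nu$ be $n$ minus the sum of the $s$ largest multiplicities in the sample. Thus $\nu\ge1$, and $\nu=n-s$ if there are no ties. Put

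$$\lambda(w)=\min\Big\{\sum|c_i|:\ \sum c_iv_i=w\Big\}.$$

The choice $c_i=v_i'w$ shows that $\lambda(w)\le\sqrt n\,|w|$. The second part of the next lemma is a form of the classical differentiation rule for simplex splines (Micchelli, 1980).

**Lemma 2** *(i) $\|g(\cdot-w)-g\|_1\le2(1-e^{-\lambda(w)})$.*

*(ii) The weak derivatives of $g$ of order at most $\nu-1$ belong to $L^1\cap L^\infty$.*

**Proof.** The laws of $W_i$ and $W_i+c_i$ can be coupled to agree with probability $e^{-|c_i|}$. Independent couplings give (i).

Suppose $N\subset\{1,\dots,n\}$ omits at most $\nu-1$ indices. It then retains $s+1$ distinct observations, so $\{v_i:i\in N\}$ contains a basis, and $\sum_{i\in N}W_iv_i$ has a bounded density $g_N$. If $N$ omits at most $\nu-2$ indices, Fourier transformation gives

$$D_{v_i}g_N=g_{N\setminus\{i\}}-g_N,\qquad i\in N.$$

Every direction is a linear combination of these $v_i$, so (ii) follows by induction. ∎

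Bounds free of the dimension require a different argument, which starts from the expected inverse of a random Gram matrix. Such expectations have been studied for row sampling and sketching by Cohen, Kyng, Pachocki, Peng and Rao (2014) and by Dereziński, Liao, Dobriban and Mahoney (2021).

**Lemma 3** *Let $U_1,\dots,U_n$ be independent Beta$(\kappa,1)$ variables. If $h\le\kappa/4$, then*

$$E\Big(\sum U_iv_iv_i'\Big)^{-1}\preceq\frac{2(\kappa+1)}\kappa I .$$

**Proof.** Put $A=\sum U_iv_iv_i'$ and $R=(A+\epsilon I)^{-1}$, with $\epsilon>0$. Write $t_i=v_i'Rv_i$ and $\omega_i=U_i(1-U_i)$. Integration by parts gives $E[\omega_i\phi'(U_i)]=E[((\kappa+1)U_i-\kappa)\phi(U_i)]$. Since $\partial R/\partial U_i=-Rv_iv_i'R$,

$$\kappa ER-(\kappa+1)E[U_iR]=E[\omega_iRv_iv_i'R]. \tag{7}$$

Let $\theta$ be the largest eigenvalue of $ER$, with unit eigenvector $u$. Multiplying (7) by $v_i'$ on the left and $v_i$ on the right gives $E[\omega_it_i^2]\le\kappa\theta h$.

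Next multiply (7) by $u'$ on the left and $v_iv_i'u$ on the right, and sum over $i$. By (4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\kappa\theta-(\kappa+1)E[u'RAu]&=E\sum_i\omega_it_i(u'Rv_i)(v_i'u)\\&\le(E[u'RARu])^{1/2}\Big(\sum_iE[\omega_it_i^2](v_i'u)^2\Big)^{1/2}\le\theta\sqrt{\kappa h}.\end{aligned}$$

The last step uses $RAR\preceq R$. Since also $RA\preceq I$ and $\sqrt{\kappa h}\le\kappa/2$, we obtain $\theta\le2(\kappa+1)/\kappa$. Let $\epsilon\downarrow0$ and apply monotone convergence. ∎

The next proof adapts two known devices. One bounds Fisher information by conditioning on random scales, as Eskenazis and Gavalakis (2024) do for Gaussian mixtures. The other combines a Stein identity for one summand with the score of an independent summand, as in Nourdin, Peccati and Swan (2014).

**Lemma 4** *Let $r\ge2$ be an integer and suppose $h\le1/(8r)$.*

*(i) For $1\le j\le r$ and every tensor $V$ of order $j$, the function $\langle V,\nabla^jg\rangle$ is in $L^1$, with norm at most $C_r\|V\|$.*

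*(ii) For every Lipschitz function $F$ and every vector $u$,*

$$\big|E[D_uF(G)-u'(G-EG)F(G)]\big|\le C\sqrt h\,|u|\,(EF(G)^2)^{1/2}.$$

**Proof.** Write $G=G_1+\dots+G_r$, where $G_l=\sum_iW_{li}v_i$ and the $W_{li}$ are independent Gamma$(1/r)$ variables. Factor $W_{1i}=B_iH_i$, with independent $B_i\sim$ Beta$(1/r,3-1/r)$ and $H_i\sim$ Gamma$(3)$. The variable $1-2/H_i$ has mean 0 and variance 1, and $E\phi'(H_i)=E[(1-2/H_i)\phi(H_i)]$. Define

$$A=\sum B_i^2v_iv_i',\qquad \xi_1=A^{-1}\sum B_i(1-2/H_i)v_i .$$

Since $\Pr(B_i^2\le t)\le C_rt^{1/(2r)}$, the variable $B_i^2$ stochastically dominates a Beta$(1/(2r),1)$ variable divided by a constant $C_r$. Matrix inversion reverses order, so Lemma 3 gives $EA^{-1}\preceq C_rI$. Conditioning on the $B_i$, we find, for smooth $F$ with bounded gradient,

$$E\nabla F(G_1)=E[\xi_1F(G_1)],\qquad E\xi_1\xi_1'=EA^{-1}\preceq C_rI. \tag{8}$$

Construct $\xi_2,\dots,\xi_r$ in the same way, independently.

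For $F\in C_c^\infty$, apply (8) successively to $G_1,\dots,G_j$. This gives

$$E\nabla^jF(G)=E[\xi_1\otimes\dots\otimes\xi_j\,F(G)],$$

that is, $\nabla^jg(w)=(-1)^jg(w)E[\xi_1\otimes\dots\otimes\xi_j\mid G=w]$. By independence and (8),

$$E\langle V,\xi_1\otimes\dots\otimes\xi_j\rangle^2=\langle V,(E\xi_1\xi_1')^{\otimes j}V\rangle\le C_r\|V\|^2,$$

which proves (i).

For (ii), use the construction with $r=2$. By mollification, $F$ may be taken smooth with bounded gradient. Integration by parts gives $E[(W_{li}-\frac12)F(G)]=E[W_{li}D_{v_i}F(G)]$. Multiply by $u'v_i$ and sum over $i$ and $l$. With $\rho_l=\sum_i(W_{li}-\frac12)(u'v_i)v_i$, the result is

$$E[u'(G-EG)F(G)-D_uF(G)]=E[(\rho_1+\rho_2)'\nabla F(G)]=E[(\rho_1'\xi_2+\rho_2'\xi_1)F(G)].$$

The second equality is (8), applied conditionally on the other summand. Finally,

$$E(\rho_1'\xi_2)^2\le CE|\rho_1|^2=\frac C2\sum_i(u'v_i)^2|v_i|^2\le Ch|u|^2,$$

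and the same bound holds for $\rho_2'\xi_1$. The Cauchy–Schwarz inequality completes the proof. ∎

These bounds pass to the standardized spline, that is, to the density $p$ of $X$. Put $\sigma=\min(s,\sqrt{nh})\ge1$, and write $d_{TV}$ for total variation distance between laws.

**Lemma 5** *Suppose $h\le1/16$.*

*(i) For a unit vector $u\in\mathbb R^s$, the function $D_up(x)+u'x\,p(x)$ is in $L^1$, with norm at most $C\sqrt h$.*

*(ii) For $0<t\le1$, $d_{TV}(tX,X)\le C\sigma\log(1/t)$.*

**Proof.** Given $\phi\in C_c^\infty(\mathbb R^s)$, set $F(w)=n^{-1/2}w_0\phi(\pi(w))$ for $w_0>0$, and $F(w)=0$ otherwise. This function is Lipschitz, and

$$F(G)=\frac Tn\phi(X),\qquad D_{(0,u)}F(G)=D_u\phi(X),\qquad D_{(1,0)}F(G)=\frac{\phi(X)-X'\nabla\phi(X)}{\sqrt n}.$$

Note that $EG=(\sqrt n,0)$. Apply Lemma 4(ii) in direction $(0,u)$. By (5), $E(T/n)^2=1+1/n$ and $1/n\le\sqrt h$,

$$|E[D_u\phi(X)-u'X\phi(X)]|\le C\sqrt h\,(E\phi(X)^2)^{1/2}. \tag{9}$$

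The Riesz representation theorem in $L^2(p)$ gives (i).

In direction $(1,0)$ the terms in $E\phi(X)$ cancel, because $E[(T-n)T]=n$. What remains is $|EX'\nabla\phi(X)|\le C\sqrt{nh}\,\|\phi\|_\infty$. Also, (9) applied to $x_j\phi(x)$ in the $j$th coordinate direction gives $|EX_j\partial_j\phi(X)|\le C\|\phi\|_\infty$. Together these give

$$|EX'\nabla\phi(X)|\le C\sigma\|\phi\|_\infty .$$

Replacing $\phi$ by $\phi(t\,\cdot)$ shows that $|\frac d{dt}E\phi(tX)|\le C\sigma\|\phi\|_\infty/t$. Integration in $t$ proves (ii). ∎

## 4 Exact order of convergence of posterior densities of moments

To measure weak convergence of the first moment, let $d_0(\alpha)$ be the supremum of $\frac12|\int\phi(u_1)(f_\alpha-M)(u)\,du|$ over complex functions $\phi$ with modulus and Lipschitz constant at most 1. Clearly $d_0\le d$.

**Theorem 2** *Fix data with at least $s+1$ distinct values. There is a constant $K$, depending only on $s$ and the data, such that the following hold for every $\alpha$ with $\Lambda(\alpha)<\infty$.*

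*(i) $d(\alpha)\le\int\log\{1+\lambda(v(y))\}\,\alpha(dy)\le K\Lambda(\alpha)$.*

*(ii) If $\nu\ge2$ and $a\le1$, then $f_\alpha$ and $M$ have versions of class $C^{\nu-2}$, and*

$$\|\partial^\beta f_\alpha-\partial^\beta M\|_\infty\le K\Lambda(\alpha)\qquad\text{for all }|\beta|\le\nu-2 .$$

*(iii) If $a\le1/K$, then $d(\alpha)\ge d_0(\alpha)\ge K^{-1}\min\{1,\Lambda(\alpha)\}$.*

*Consequently, along any sequence of indices with $a\to0$, weak convergence to the BB law, convergence in total variation, and $\Lambda(\alpha)\to0$ are equivalent. If $\nu\ge2$, they are also equivalent to uniform convergence of the densities and of their derivatives up to order $\nu-2$.*

**Proof.** (i) By Lemma 2(i) and (6), $\|L_\alpha g\|_1\le2\int\log(1+\lambda(v))\,d\alpha$. Apply Lemma 1 with $u=0$, and note that $\lambda(v(y))\le K(1+|y|)^s$.

(ii) Let $k=\partial^\beta g$, with $|\beta|\le\nu-2$. By Lemma 2(ii), $k$ has a bounded Lipschitz version, and $\|k(\cdot-w)-k\|_p\le K\min(1,|w|)$ for $p=1,\infty$. Hence $g$ and $g_\alpha$ are of class $C^{\nu-2}$. Lemma 1 and (6) give

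$$\|\partial^\beta g_\alpha-\partial^\beta g\|_\infty\le K\Lambda(\alpha). \tag{10}$$

Let $J$ be the invertible linear map with $J(1,x(y))=v(y)$. Then $G+Z_\alpha=J(T_\alpha,T_\alpha\mu(P))$. Since $T_\alpha$ and $P$ are independent,

$$f_\alpha(u)=\Gamma(n+a)\,|\det J|\,t^{s+1-n-a}e^t\,g_\alpha(J(t,tu))$$

for almost all $t>0$ and $u$. The right side is continuous, so it does not depend on $t$, and we may set $t=1$. The same formula with $\alpha=0$ represents $M$. Now (ii) follows from (10) and $|\Gamma(n+a)-\Gamma(n)|\le Ka\le K\Lambda(\alpha)$.

(iii) Let $\zeta$ be the smallest or the largest observation. Let $k$ be the number of observations different from $\zeta$, so that $1\le k\le n-1$. For $t\ge1$ put

$$\omega(y)=1-\mathrm it(y-\zeta),\qquad A_\zeta=\prod_j\omega(y_j)^{-1},\qquad I_\zeta=\int\log|\omega|\,d\alpha .$$

Then $|A_\zeta|\ge t^{-k}/K$. Write $\mu_1=\int y\,dP$, and let $E_\alpha$ and $E_0$ denote posterior and BB expectation. By (3),

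$$|E_\alpha\,\omega(\mu_1)^{-n-a}|=|A_\zeta|e^{-I_\zeta},\qquad E_0\,\omega(\mu_1)^{-n}=A_\zeta. \tag{11}$$

To compare the two exponents, note that $\operatorname{Re}\omega=1$ implies

$$|\omega^{-n-a}-\omega^{-n}|\le a|\omega|^{-n}|\log\omega|\le3a|\omega|^{-(n-1/2)}.$$

Since $\zeta$ is an extreme observation, $|\mu_1-\zeta|\ge\epsilon B$ under the BB. Here $\epsilon$ is the distance from $\zeta$ to the nearest different observation, and $B\sim$ Beta$(k,n-k)$ is the total weight of the observations different from $\zeta$. Therefore

$$E_0|\omega(\mu_1)|^{-(n-1/2)}\le K\int_0^\infty\frac{u^{k-1}\,du}{(1+t^2\epsilon^2u^2)^{(n-1/2)/2}}\le Kt^{-k}.$$

It follows that, for a constant $K_0\ge1$ independent of $t$, $\zeta$ and $\alpha$,

$$|E_0\,\omega(\mu_1)^{-n-a}|\ge|A_\zeta|(1-K_0a). \tag{12}$$

The two extreme observations $\zeta_1,\zeta_2$ are different. Hence there is $c_0>0$ such that $\max_j|y-\zeta_j|\ge c_0(e+|y|)$ for all $y$, and so

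$$I_{\zeta_1}+I_{\zeta_2}\ge\Lambda(\alpha)+a\log(tc_0).$$

Fix $t\ge1$ with $\log(tc_0)\ge4K_0$. For one of the two choices of $\zeta$ we have $I_\zeta\ge\Lambda(\alpha)/2+2K_0a$. Use (11), (12) and $1-e^{-I}\ge\frac12\min(1,I)$. When $a\le1/(4K_0)$, they give

$$|E_0\,\omega(\mu_1)^{-n-a}-E_\alpha\,\omega(\mu_1)^{-n-a}|\ge|A_\zeta|(1-K_0a-e^{-I_\zeta})\ge\tfrac14|A_\zeta|\min\{1,\Lambda(\alpha)\}.$$

The function $\omega^{-n-a}$ is bounded by 1 and has Lipschitz constant at most $(n+1)t$. This proves (iii). The final assertions follow because weak convergence implies $d_0\to0$. ∎

For $\alpha=aQ$, a logarithmic moment of $Q$ thus replaces the $2s$ moments in Gasparini's theorem, and $d(aQ)\asymp a$ as $a\to0$. Small mass alone is not enough: for $\alpha=a\delta_{\exp(1/a)}$ even weak convergence to the BB fails.

For distinct observations, the order $n-s-2$ in (ii) is the full smoothness of $M$. Indeed, a facet of its support contains exactly $s$ knots. The BB probability of lying within $\epsilon$ of the hyperplane of that facet is therefore of order $\epsilon^{n-s}$. It would be $o(\epsilon^{n-s})$ if $M$ were of class $C^{n-s-1}$.

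## 5 Large samples and many moments

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put

$$\Theta(t)=2\Phi(t/2)-1=d_{TV}(N(t,1),N(0,1)),\qquad t\ge0.$$

This function is concave and comparable to $\min(1,t)$. The prior enters through

$$b=\int_{|z|\le1}z\,d\alpha,\qquad S=\int_{|z|\le1}zz'\,d\alpha,\qquad \ell_r=\int\log(1+|z|^r)\,d\alpha .$$

**Theorem 3** *Let $r\ge2$ be an integer and suppose $h\le1/(8r)$. For every $\alpha$ with $\Lambda(\alpha)<\infty$,*

$$\big|d(\alpha)-\Theta(|b|)\big|\le C\sqrt h\,\Theta(|b|)+C_r\Big(\|S\|+\ell_r+\frac an\min(s,\sqrt{nh})\Big). \tag{13}$$

*The constants do not depend on $n$, $s$, $\alpha$ or the data.*

**Proof.** *Step 1: replacing $Z_\alpha$ by a constant.* Let $\alpha_1$ and $\alpha_2$ be the restrictions of $\alpha$ to $\{|z|\le1\}$ and $\{|z|>1\}$. Then $Z_\alpha=Z_{\alpha_1}+Z_{\alpha_2}$, with independent terms. Lemma 4(i) gives $\|g(\cdot-w)-g\|_1\le C\min(1,|w|)$. By Lemma 1 and (6),

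$$d_{TV}(G+Z_\alpha,G+Z_{\alpha_1})\le d_{TV}(G+Z_{\alpha_2},G)\le C\int\log(1+|v|)\,d\alpha_2\le C\ell_r .$$

Put $a_1=\alpha_1(\mathbb R)$, $u=\int v\,d\alpha_1=(a_1/\sqrt n,b)$ and $V_j=\int v^{\otimes j}d\alpha_1$. Expand $g(\cdot-tv)$ to order $r-1$. The remainder has $L^1$ norm at most $t^r\|D_v^rg\|_1/r!$. Integrating, and using Lemma 4(i), we obtain

$$L_{\alpha_1}g+D_ug=\sum_{j=2}^{r-1}\frac{(-1)^j}j\langle V_j,\nabla^jg\rangle+R,\qquad \|R\|_1\le C_r\int|v|^rd\alpha_1\le C_r\Big(\frac an+\ell_r\Big).$$

Since $|v|^2\le2$ almost everywhere for $\alpha_1$,

$$\|V_j\|^2=\iint(v(y)'v(\tilde y))^j\,\alpha_1(dy)\,\alpha_1(d\tilde y)\le2^{j-2}\|V_2\|^2 .$$

The Cauchy–Schwarz inequality gives $|b|^2\le a\|S\|$, and therefore

$$\|V_2\|^2=\frac{a_1^2}{n^2}+\frac{2|b|^2}n+\|S\|^2\le\Big(\frac an+\|S\|\Big)^2.$$

Lemmas 1 and 4(i) now yield

$$d_{TV}(G+Z_\alpha,G+u)\le C_r(\|S\|+\ell_r+a/n). \tag{14}$$

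*Step 2: removing a dilation.* By (5),

$$\pi(G+u)=\frac T{T+a_1}X+\tau b,\qquad \tau=\frac n{T+a_1}.$$

Condition on $T$ and apply Lemma 5(ii). Since $ET^{-1}=1/(n-1)$,

$$d_{TV}(\pi(G+u),X+\tau b)\le C\sigma E\log(1+a_1/T)\le C\sigma a/n. \tag{15}$$

By (4), $n\ge32$. Hence $E\tau\le2$, and

$$E|\tau-1|\le E|n/T-1|+na\,ET^{-2}\le C(\sqrt h+a/n). \tag{16}$$

*Step 3: evaluating the shift.* If $b=0$, then (14) and (15) finish the proof. Otherwise put $\rho=|b|$, and choose orthonormal coordinates $x=(x_1,\tilde x)$ in which $b=(\rho,0)$. By Lemma 5(i), $\eta=\partial_1p+x_1p$ satisfies $\|\eta\|_1\le C\sqrt h$. Solving this differential equation on almost every line parallel to $b$ gives

$$p(x)=\varphi(x_1)p_0(\tilde x)+\psi(x),\qquad \psi(x)=\varphi(x_1)\int_0^{x_1}\frac{\eta(t,\tilde x)}{\varphi(t)}\,dt,$$

where $p_0\ge0$. (For $s=1$, $p_0$ is a constant.) We have $1-\Phi(|t|)\le2\varphi(t)$ and $\int_{|t|}^\infty x\varphi(x)\,dx=\varphi(t)$. Fubini's theorem therefore gives $\|\psi\|_1\le2\|\eta\|_1$ and $\|x_1\psi\|_1\le\|\eta\|_1$. As $\partial_1\psi=\eta-x_1\psi$, also $\|\partial_1\psi\|_1\le2\|\eta\|_1$. Consequently

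$$\Big|\int p_0-1\Big|\le C\sqrt h,\qquad E\|\psi(\cdot-\tau b)-\psi\|_1\le C\sqrt h\min(1,\rho).$$

Let $N$ be standard normal and independent of $\tau$, and put $\Delta=d_{TV}(N+\tau\rho,N)$. Since $\tau$ is independent of $X$, the last display shows that

$$|d_{TV}(X+\tau b,X)-\Delta|\le C\sqrt h\,(\Delta+\min(1,\rho)). \tag{17}$$

It remains to compare $\Delta$ with $\Theta(\rho)$. By concavity,

$$\Delta\le E\Theta(\tau\rho)\le\Theta(\rho)\,E\max(1,\tau),$$

and in particular $\Delta\le3\Theta(\rho)$. Testing on the half-line $(\rho/2,\infty)$ gives

$$\Delta\ge\Theta(\rho)-E\big|\Phi(\rho/2)-\Phi(\rho(\tau-\tfrac12))\big| .$$

The absolute difference is at most $|\tau-1|\rho\varphi(\rho/4)$ if $|\tau-1|\le1/4$, and at most $\min(1,\rho|\tau-1|)$ otherwise. In both cases it is at most $C|\tau-1|\min(1,\rho)$. By (16),

$$|\Delta-\Theta(\rho)|\le C(\sqrt h+a/n)\,\Theta(\rho).$$

Since $d(\alpha)=d_{TV}(\pi(G+Z_\alpha),X)$, this bound together with (14), (15) and (17) proves (13). ∎

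For a fixed number of moments there is a converse, valid for priors of any shape.

**Theorem 4** *For all data with at least $s+1$ distinct values and all $\alpha$ with $\Lambda(\alpha)<\infty$,*

$$d(\alpha)\ge\frac cs\min(1,|b|+\ell_2)-\frac an .$$

*If moreover $h\le1/16$, then*

$$d(\alpha)\le C\Big(|b|+\ell_2+\frac{sa}n\Big)\qquad\text{and}\qquad d(\alpha)\le C\int\log(1+|v|)\,d\alpha .$$

*In particular, for fixed $s$ and any sequence of samples and priors with $h\le1/16$ and $a/n\to0$, one has $d(\alpha)\to0$ if and only if $|b|+\ell_2\to0$.*

**Proof.** The upper bounds follow from (13) with $r=2$. For the first, use $\|S\|\le\operatorname{tr}S\le C\ell_2$. For the second, note that each of $|b|$, $\ell_2$ and $a/\sqrt n$ is at most $C\int\log(1+|v|)\,d\alpha$.

For the lower bound, apply (3) to $f=u'z$, where $|u|\le1$. The product in (3) has modulus at least $e^{-1/2}$, by (4). Under the BB, changing the exponent from $-n$ to $-n-a$ changes the expectation by at most $aE|u'X|/n\le a/n$. Therefore

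$$2d(\alpha)+\frac an\ge e^{-1/2}|1-e^{-w}|,\qquad w=\int\log(1-\mathrm iu'z)\,d\alpha. \tag{18}$$

Because $\log(1+|z|^2)\le\sum_j\log(1+z_j^2)$, some coordinate vector $u$ has $\operatorname{Re}w\ge\ell_2/(2s)$. The left side of (18) is thus at least $c\min(1,\ell_2)/s$.

Next choose $u$ with $|u|\le1$ and $u'b=\min(1,|b|)$. On $\{|z|\le1\}$ use $|\log(1-\mathrm it)+\mathrm it|\le t^2/2$, and elsewhere use $|\log(1-\mathrm it)|\le\frac12\log(1+t^2)+2$. These give $|w+\mathrm iu'b|\le C\ell_2$. Since $e^{-w}$ is 1-Lipschitz on $\operatorname{Re}w\ge0$, the left side of (18) is also at least $c\min(1,|b|)-C\ell_2$.

Use the second bound when $2C\ell_2\le c\min(1,|b|)$, and the first bound otherwise. ∎

Suppose finally that the data are a random sample from a law $F_0$. When $F_0$ has infinite compact support, let $e_0=1,e_1,\dots$ be its orthonormal polynomials, and let $N_s$ be the maximum of $\sum_{j=0}^se_j^2$ on that support.

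**Corollary** *Let $\alpha=a_nQ$, where $Q$ is a fixed law and $0<a_n=O(\sqrt n)$. Then*

$$d(\alpha)\big/\Theta(a_n\delta/\sqrt n)\longrightarrow1$$

*almost surely in case (i) below, and in probability in case (ii).*

*(i) The number $s$ is fixed. The law $F_0$ has $2s$ finite moments, and the covariance matrix $\Sigma_0$ of $x$ under $F_0$ is nonsingular. The law $Q$ has $s$ finite moments, and $\delta=|\Sigma_0^{-1/2}(\mu(Q)-\mu(F_0))|>0$.*

*(ii) The law $F_0$ has infinite compact support, and $s\to\infty$ with $N_s\le n^{1-\epsilon}$ for some $\epsilon>0$. The law $Q$ has a bounded density $q$ with respect to $F_0$, and $\delta^2=\int(q-1)^2dF_0>0$.*

**Proof.** By Theorem 3 it suffices to show that $h\to0$, that $\sqrt n\,|b|/a_n\to\delta$, and that $\|S\|+\ell_r=o(a_n/\sqrt n)$ for some fixed $r$. The last term in (13) is then $o(a_n/\sqrt n)$ as well.

(i) Almost surely, $m\to\mu(F_0)$, $\Sigma\to\Sigma_0$ and $\max_i|y_i|^{2s}/n\to0$. Hence $h\to0$, and $\sqrt n\,|z(y)|$ is eventually bounded by a fixed multiple of $1+|y|^s$. Dominated convergence, with $\log(1+t^2)\le\min(t,t^2)$, gives $\sqrt n\,|b|/a_n\to\delta$ and $\sqrt n\,\ell_2/a_n\to0$. Also $\|S\|\le C\ell_2$.

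(ii) Replace $x$ by $(e_1,\dots,e_s)'$. This changes $z$ only by an orthogonal transformation. Let $H$ be the empirical Gram matrix of $e_0,\dots,e_s$. Theorem 1 of Cohen, Davenport and Leviatan (2013) states that, for $0<t<1$ and a constant $c_t>0$,

$$\Pr(\|H-I\|_{\rm op}>t)\le2(s+1)\exp(-c_tn/N_s).$$

As $s+1\le N_s\le n^{1-\epsilon}$, it follows that $|m|\to0$ and $\|\Sigma-I\|_{\rm op}\to0$ in probability. With probability tending to one, we then have $|z|^2\le Cn^{-\epsilon}$ on the support of $F_0$, and $S\preceq C\|q\|_\infty(a_n/n)I$. Thus, in probability,

$$h\to0,\qquad \|S\|=O(a_n\sqrt s/n),\qquad \ell_r=O(a_nn^{-r\epsilon/2}).$$

Take an integer $r\ge2$ larger than $1/\epsilon$. Finally, on the same events and for large $n$, $\sqrt n\,b/a_n=\Sigma^{-1/2}(\int x\,dQ-m)$. Its norm tends to $\delta$ by Parseval's identity. ∎

For the arcsine law $N_s=2s+1$, which gives (2). In both cases of the Corollary, a fixed prior mass $a$ gives $d(\alpha)\sim a\delta/\sqrt{2\pi n}$, while a mass $a_n\sim t\sqrt n$ gives the positive limit $2\Phi(t\delta/2)-1$.

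## References

Choudhuri, N. (1998). Bayesian bootstrap credible sets for multidimensional mean functional. *Ann. Statist.* **26** 2104–2127.

Cifarelli, D.M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

Cohen, A., Davenport, M.A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834. Corrected version: arXiv:1111.4422.

Cohen, M.B., Kyng, R., Pachocki, J.W., Peng, R. and Rao, A. (2014). Preconditioning in expectation. arXiv:1401.6236.

Dereziński, M., Liao, Z., Dobriban, E. and Mahoney, M.W. (2021). Sparse sketches with small inversion bias. *Conference on Learning Theory*. arXiv:2011.10695.

Eskenazis, A. and Gavalakis, L. (2024). On the entropy and information of Gaussian mixtures. *Mathematika* **70**.

Feigin, P.D. and Tweedie, R.L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* **105** 579–585.

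Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

Gasparini, M. (1994). Exact multivariate Bayesian bootstrap distributions of moments. Technical Report 94-6, Department of Statistics, Purdue University.

Lo, A.Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

Micchelli, C.A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* **10** 485–497.

Nourdin, I., Peccati, G. and Swan, Y. (2014). Integration by parts and representation of information functionals. *IEEE International Symposium on Information Theory*. arXiv:1312.5276.

Ray, K. and van der Vaart, A. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15**. arXiv:2008.01130.

Regazzini, E., Guglielmi, A. and Di Nunno, G. (2002). Theory and numerical analysis for exact distributions of functionals of a Dirichlet process. *Ann. Statist.* **30** 1376–1411.

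Rubin, D.B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

Rzeszut, M. and Wojciechowski, M. (2025). B-splines approximate the Gaussian density and Hermite functions in Schwartz seminorms. arXiv:2507.04507.

Sethuraman, J. and Tiwari, R.C. (1982). Convergence of Dirichlet measures and the interpretation of their parameter. In *Statistical Decision Theory and Related Topics III*, vol. 2, 305–315. Academic Press, New York.
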